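# Portfolio Completion for Cardinality-constrained Distributionally Robust Optimization: Stronger Cuts and an Iteration Bound Independent of the Number of Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of at most $k$ out of $N$ assets under a moment-based ambiguity set. Kobayashi, Takano and Nakata showed that a cutting plane for this problem can be obtained by solving a semidefinite problem with matrices of order $k+1$ and completing its solution. We strengthen their theorem by completing the portfolio itself. A second-order cone problem in $k+4$ variables yields an optimal solution of their full dual problem, together with cuts that dominate the cut of any such solution. One of the new cuts remains valid without regularization. For covariance matrices close to an $r$-factor model, we prove that the resulting algorithm certifies $\varepsilon$-optimality in $O(\varepsilon^{-(r+2)/2})$ iterations, with a constant that is polynomial in $k$ and independent of $N$. The earlier cuts need $\Omega(N^k)$ iterations on random factor models. We also show that the exponent for our cuts cannot be lowered below $(r+1)/2$.

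**Keywords:** Portfolio optimization, Distributionally robust optimization, Cutting-plane algorithm, Perspective cut, Iteration complexity

## 1. Introduction

Portfolio models in the tradition of Markowitz (1952) depend on estimated means and covariances, and they may recommend more holdings than an investor can manage. Delage and Ye (2010) addressed the first difficulty by minimizing the worst expected loss over all distributions whose moments are close to the estimates. Allowing only $k$ of the $N$ assets to be held addresses the second, and turns their model into a mixed-integer semidefinite optimization problem.

Kobayashi et al. (2023) solved this problem with a cutting-plane algorithm modeled on that of Bertsimas and Cory-Wright (2022). Their main theorem replaces the dual lower-level problem, whose matrices have order $N+1$, by one with matrices of order $k+1$, and recovers a full solution by matrix completion. The size of each subproblem is thus independent of $N$. The number of subproblems, however, is bounded only through the number $\binom Nk$ of supports. The cuts also depend on an $\ell_2$-regularization term. In their experiments with 468 assets, the final gap grows from 4.9% to 73.7% as this term is weakened.

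Several studies make moment-based models smaller. Popescu (2007) reduced worst-case expectations with known mean and covariance to univariate problems. Natarajan et al. (2010) derived a second-order cone formulation for piecewise-linear utilities, and Jiang et al. (2023) exploited low-rank optimal solutions for the Delage–Ye set. Such reformulations make the worst-case loss cheaper to evaluate, but they leave the continuous relaxation unchanged. Yanagi et al. (2026) treated a related cardinality-constrained model by an alternating direction method.

Stronger cuts are well understood for quadratic objectives. Frangioni and Gentile (2006, 2007) split a diagonal part off the covariance matrix and replace each term $x_n^2$ by its perspective $x_n^2/z_n$. Wei and Küçükyavuz (2023) compute the resulting cuts from a quadratic problem in $k$ variables; their construction is the closest to ours. Wada et al. (2026) derive screening rules from the perspective relaxation. The worst-case loss considered here depends on the standard deviation, and the perspective substitution under a square root destroys convexity. For such terms, Atamtürk and Jeon (2019) and Gómez (2021) gave polymatroid-type inequalities that involve the weights as well as the indicators. We know of no earlier bound for the present model in which the number of cuts is independent of $N$.

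Our approach adds one volatility variable to the upper-level problem and assigns a hypothetical weight to every asset that is not held. It gives the following results.

- We prove a completion theorem (Theorem 6) that recovers an optimal solution of the full dual problem without solving a semidefinite problem or inverting a matrix. It also produces cuts that dominate those of every optimal dual solution. The theorem allows singular covariance matrices, and one of its cuts needs no regularization.
- For approximate $r$-factor models with bounded data, our algorithm needs $O(\varepsilon^{-(r+2)/2})$ iterations, whatever the value of $N$ (Theorem 8).
- When assets are drawn independently from a bounded factor model, $\Omega(N^k)$ of the earlier cuts are necessary for small fixed $\varepsilon$, however they are chosen (Theorem 9).
- Our cuts can require $\Omega(\varepsilon^{-(r+1)/2})$ iterations (Theorem 10), so the exponent in Theorem 8 is within $1/2$ of the best possible for them.

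Section 2 sets up the model, and Section 3 describes the algorithm. Section 4 contains the completion theorem. Section 5 counts cutting planes, and Section 6 lists what remains open. The longer proofs are in the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $[\,\cdot\,]_+$ for the entrywise positive part. For a binary vector $z$, the expression $n\in z$ means $z_n=1$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. We set $1/\infty=0$.

## 2. Problem formulation

This section states the model and recalls the cuts that we improve.

### 2.1. Portfolio optimization model

The set of supports and the set of portfolios on a support are
$$
\mathcal Z=\{z\in\{0,1\}^N\mid \mathbf 1^\top z=k\},\qquad
\mathcal X(z)=\{x\ge 0\mid \mathbf 1^\top x=1,\ x_n=0\ \ (n\notin z)\}.
$$
Let $\mu\in\mathbb R^N$ and $\Sigma\succeq O$ be the estimated mean and covariance, and let $\sigma(x)=\sqrt{x^\top\Sigma x}$. For $\kappa_1\ge0$ and $\kappa_2\ge1$, the ambiguity set $\mathcal D$ consists of the distributions of $\xi\in\mathbb R^N$ with
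$$
(\mathbb E\xi-\mu)(\mathbb E\xi-\mu)^\top\preceq\kappa_1\Sigma,\qquad
\mathbb E[(\xi-\mu)(\xi-\mu)^\top]\preceq\kappa_2\Sigma .
$$
When $\Sigma\succ O$, the first condition is the usual ellipsoidal bound on the mean. For a utility function with slopes $a_\ell$ and intercepts $b_\ell$, $\ell\in[L]$, the worst-case loss is
$$
H(x)=\sup_{F\in\mathcal D}\ \mathbb E_F\Big[\max_{\ell\in[L]}\{-a_\ell\,\xi^\top x-b_\ell\}\Big].
$$
Given $\gamma\in(0,\infty]$, the upper- and lower-level problems are
$$
f^\star=\min_{z\in\mathcal Z}f(z),\qquad
f(z)=\min_{x\in\mathcal X(z)}\Big\{\frac{\|x\|^2}{2\gamma}+H(x)\Big\}.\tag{1}
$$

The following assumption holds throughout.

**Assumption 1.**

(a) There is $s_{\min}>0$ such that $\sigma(x)\ge s_{\min}$ for all $z\in\mathcal Z$ and $x\in\mathcal X(z)$.

(b) A matrix $D=\operatorname{Diag}(d)$ with $d\ge0$ is given such that every principal submatrix of $R=\Sigma-D$ of order at most $2k$ is positive semidefinite.

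(c) If $\gamma=\infty$, then $\kappa_1$, all $d_n$ and all $a_\ell$ are positive.

With $s_{\max}=\max_n\sqrt{\Sigma_{nn}}$, every feasible portfolio has volatility in $\mathcal I=[s_{\min},s_{\max}]$.

**Remark 1.** Kobayashi et al. (2023) assume $\gamma<\infty$, $\kappa_1>0$ and $\Sigma\succ O$. Assumption 1 then holds with $D=\lambda_{\min}(\Sigma)I\succ O$. In general, $\Sigma$ may be singular and $R$ may be indefinite.

### 2.2. Mean–volatility form of the loss

Consider the compact convex set
$$
\mathcal T=\Big\{(\eta,\tau)\in\mathbb R_+^L\times\mathbb R^L\ \Big|\ \sum_\ell\eta_\ell=1,\ \ \Big(\sum_\ell\tau_\ell\Big)^2\le\kappa_1,\ \ \sum_\ell\frac{\tau_\ell^2}{\eta_\ell}\le\kappa_2\Big\}.
$$
Here $\eta_\ell=0$ forces $\tau_\ell=0$, and terms with denominator $\eta_\ell=0$ are always omitted. To each $(\eta,\tau)$ we attach
$$
\bar a=\sum_\ell a_\ell\eta_\ell,\qquad \bar b=\sum_\ell b_\ell\eta_\ell,\qquad \rho=\sum_\ell a_\ell\tau_\ell ,
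$$
and we define
$$
h(m,q)=\max_{(\eta,\tau)\in\mathcal T}\{\rho q-\bar a m-\bar b\}.\tag{2}
$$

The function $h$ is convex, and its subgradients are the pairs $(-\bar a,\rho)$ of the maximizers. Since $\mathcal T$ is symmetric in $\tau$, every maximizer at $q>0$ has $\rho\ge0$. Hence $h$ is nondecreasing in $q\ge0$.

Suppose that $\kappa_1$ and all $a_\ell$ are positive. Comparing $\tau$ with the feasible choice $\min\{1,\sqrt{\kappa_1}\}\,\eta$ shows that every maximizer at $q>0$ has $\rho\ge\rho_{\min}:=\min\{1,\sqrt{\kappa_1}\}\min_\ell a_\ell$. In that case
$$
h(m,q')-h(m,q)\ge\rho_{\min}(q'-q)\qquad(q'\ge q>0).\tag{3}
$$

The next lemma adapts the arguments of Popescu (2007) and Natarajan et al. (2010) to $\mathcal D$. We do not claim it as new.

**Lemma 2.** *If $x\in\mathbb R^N$ and $\sigma(x)>0$, then $H(x)=h(\mu^\top x,\sigma(x))$.*

*Proof.* Given in Appendix A.

### 2.3. Dual cuts

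For $\gamma<\infty$, the dual lower-level problem of Kobayashi et al. (2023) is
$$
\begin{aligned}
\underset{\omega,B,\beta,\eta,\lambda,\pi}{\text{maximize}}\quad&\Gamma(z):=\pi-\sum_\ell b_\ell\eta_\ell-\frac\gamma2\sum_n z_n\omega_n^2\\
\text{subject to}\quad&\omega\ge\sum_\ell a_\ell\beta_\ell+\pi\mathbf 1,\qquad\sum_\ell\beta_\ell=\lambda+\mu,\qquad\sum_\ell\eta_\ell=1,\\
&\sum_\ell B_\ell=\kappa_2\Sigma-\mu\mu^\top+\mu\Big(\sum_\ell\beta_\ell\Big)^{\!\top}+\Big(\sum_\ell\beta_\ell\Big)\mu^\top,\\
&\begin{pmatrix}B_\ell&\beta_\ell\\ \beta_\ell^\top&\eta_\ell\end{pmatrix}\succeq O\ \ (\ell\in[L]),\qquad
\begin{pmatrix}\Sigma&\lambda\\ \lambda^\top&\kappa_1\end{pmatrix}\succeq O .
\end{aligned}\tag{4}
$$
The constraints do not involve $z$. Each feasible solution therefore defines an affine function $\Gamma$ of $z$, which we call a *dual cut*.

Their main theorem (Theorem 6 in the arXiv version) constructs an optimal solution of (4) for $z=\hat z$ from an optimal solution of the same problem restricted to the assets in $\hat z$. Their algorithm adds the dual cut of this solution. The following lemma describes all dual cuts.

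**Lemma 3.** *Take any feasible solution of (4). Put $\phi_\ell=\beta_\ell-\eta_\ell\mu$, $g=-\sum_\ell a_\ell\phi_\ell$ and $A(x)=g^\top x-\bar a\mu^\top x-\bar b$.*

*(a) If $\sigma(x)>0$ and $\tau_\ell(x)=-\phi_\ell^\top x/\sigma(x)$, then $(\eta,\tau(x))\in\mathcal T$ and $A(x)\le H(x)$.*

*(b) For $z\in\mathcal Z$ and $x\in\mathcal X(z)$,*
$$
\frac{\|x\|^2}{2\gamma}+A(x)-\Gamma(z)=\sum_{n\in z}\frac{(x_n-\gamma\omega_n)^2}{2\gamma}+x^\top(\omega-\bar a\mu+g-\pi\mathbf 1)\ \ge0 .
$$
*In particular, $\Gamma\le f$ on $\mathcal Z$.*

*Proof.* Given in Appendix A.

## 3. Cutting-plane algorithm

We now add a volatility variable to the upper-level problem and state the algorithm.

### 3.1. Lifted bilevel reformulation

For $s>0$, let
$$
q(x,s)=\frac s2+\frac{\sigma(x)^2}{2s}=\sigma(x)+\frac{(s-\sigma(x))^2}{2s}.\tag{5}
$$
This is the standard quadratic upper bound on a norm; see, for example, Atamtürk and Gómez (2019). Define
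$$
\Phi(x,s)=\frac{\|x\|^2}{2\gamma}+h\big(\mu^\top x,q(x,s)\big),\qquad f(z,s)=\min_{x\in\mathcal X(z)}\Phi(x,s).\tag{6}
$$
Lemma 2 and the monotonicity of $h$ give $f(z)=\min_{s\in\mathcal I}f(z,s)$.

A *cut* is a function $C(z,s)$ that is affine in $(z,s,sz)$ and satisfies $C(z,s)\le f(z,s)$ on $\mathcal Z\times\mathcal I$. It is *exact* at $\hat z$ if $C(\hat z,s)=f(\hat z)$ for all $s$. For a finite family $\mathcal C$ of cuts, the surrogate upper-level problem is
$$
\underset{z\in\mathcal Z,\ s\in\mathcal I,\ \theta}{\text{minimize}}\quad\theta\qquad\text{subject to}\quad\theta\ge C(z,s)\quad(C\in\mathcal C).\tag{7}
$$
This is a mixed-integer linear problem. Indeed, on $\mathcal Z\times\mathcal I$ the equation $y=sz$ is equivalent to $0\le y_n\le\min\{s,s_{\max}z_n\}$ for all $n$ together with $\mathbf 1^\top y=ks$.

### 3.2. Algorithm description

The functions $C$ and $C^0$ used in Step 3 are constructed in Section 4. Theorem 6 shows that they are cuts, and that those obtained from the lower-level problem (1) are exact at $z_t$.

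> **Algorithm 1.**
>
> **Step 0 (Initialization).** Choose $\varepsilon\ge0$ and any $(z_1,s_1)\in\mathcal Z\times\mathcal I$. Set $\theta_1=-\infty$, $\mathcal C=\emptyset$ and $t=1$.
>
> **Step 1 (Lower-level problems).** Solve the lower-level problem (1) at $z_t$ and Problem (6) at $(z_t,s_t)$. Set $\mathrm{UB}_t=\min_{j\le t}f(z_j)$.
>
> **Step 2 (Stopping test).** If $\mathrm{UB}_t-\theta_t\le\varepsilon$, return a support attaining $\mathrm{UB}_t$.
>
> **Step 3 (Completion).** Add to $\mathcal C$ the cut $C$ of each solution from Step 1. If $\gamma<\infty$, also add the cut $C^0$ of the first solution.
>
> **Step 4 (Upper-level problem).** Let $(z_{t+1},s_{t+1},\theta_{t+1})$ solve (7). Increase $t$ by one and go to Step 1.

Finite convergence follows from the usual argument.

**Theorem 4.** *Algorithm 1 stops within $\binom Nk+1$ iterations and returns a support of value at most $f^\star+\varepsilon$.*

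*Proof.* All members of $\mathcal C$ are cuts, so $\theta_t\le f^\star$. This gives the claim about the output. If $z_t=z_j$ for some $j<t$, then the exact cut at $z_j$ gives $\theta_t\ge f(z_t)\ge\mathrm{UB}_t$, and the algorithm stops. ∎

## 4. Reduction and completion of the lower-level problem

We first write the problems of Step 1 in terms of the $k$ selected assets. We then extend their solutions to all $N$ assets.

### 4.1. Reduced problem formulation

The point $(\eta,\tau)=(\mathbf 1/L,0)$ lies in $\mathcal T$ and satisfies its nonpolyhedral constraint strictly. Conic duality therefore applies to (2), and the lower-level problem (1) becomes
$$
\begin{aligned}
\underset{x\in\mathcal X(z),\ q,\nu_0,\nu_1,\nu_2}{\text{minimize}}\quad&\frac{\|x\|^2}{2\gamma}+\nu_0+\sqrt{\kappa_1}\,|\nu_1|+\kappa_2\nu_2\\
\text{subject to}\quad&(a_\ell q-\nu_1)^2\le4\nu_2\,(\nu_0+a_\ell\mu^\top x+b_\ell)\quad(\ell\in[L]),\\
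&\nu_2\ge0,\qquad\nu_0+a_\ell\mu^\top x+b_\ell\ge0\quad(\ell\in[L]),\\
&\sigma(x)\le q .
\end{aligned}\tag{8}
$$
For Problem (6), the last constraint becomes $s^2+\sigma(x)^2\le2sq$. Both are second-order cone problems in $k+4$ variables, of the type derived by Natarajan et al. (2010). The reduced semidefinite problem of Kobayashi et al. (2023) has on the order of $Lk^2$ variables.

We call $(\hat x,\eta,\tau,\pi)$ a *KKT point* at $(\hat z,\hat s)\in\mathcal Z\times\mathcal I$ if $\hat x\in\mathcal X(\hat z)$, the pair $(\eta,\tau)$ attains $h(\mu^\top\hat x,q(\hat x,\hat s))$, and
$$
\frac{\hat x_n}{\gamma}-\bar a\mu_n+\frac{\rho}{\hat s}(\Sigma\hat x)_n\ge\pi\quad(n\in\hat z),\qquad\text{with equality if }\hat x_n>0.\tag{9}
$$
The point is *balanced* if $\hat s=\sigma(\hat x)$.

By the subdifferential chain rule, an optimal solution of (6) and its multipliers form a KKT point. An optimal solution $\hat x$ of (1) and its multipliers form a balanced one, because $\sigma$ and $q(\cdot,\sigma(\hat x))$ have the same value and gradient at $\hat x$.

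### 4.2. Completion theorem

Fix a KKT point and define, for all $n\in[N]$,
$$
p_n=\pi+\bar a\mu_n-\frac\rho{\hat s}(R\hat x)_n,\qquad e_n=\frac1\gamma+\frac{\rho d_n}{\hat s},\qquad w_n=\frac{[p_n]_+}{e_n}.\tag{10}
$$
Assumption 1 gives $e_n>0$. Condition (9) says exactly that $w_n=\hat x_n$ for $n\in\hat z$. For $n\notin\hat z$, the number $w_n$ is the weight that asset $n$ would receive at the current multipliers. We call $w$ the *completed portfolio* and set
$$
C(z,s)=\pi-\bar b+\frac{\rho s}2\Big(1-\frac{\hat x^\top R\hat x}{\hat s^2}\Big)-\sum_nz_nw_n^2\Big(\frac1{2\gamma}+\frac{\rho d_ns}{2\hat s^2}\Big).\tag{11}
$$

If the point is balanced and $\gamma<\infty$, we also put $u=\Sigma\hat x/\hat s$ and $p^0=\pi\mathbf 1+\bar a\mu-\rho u$, and define
$$
\begin{gathered}
\omega=[p^0]_+,\qquad\beta_\ell=\eta_\ell\mu-\tau_\ell u,\qquad\lambda=-\Big(\sum_\ell\tau_\ell\Big)u,\\
B_\ell=\frac{\beta_\ell\beta_\ell^\top}{\eta_\ell}+\eta_\ell\Big(\kappa_2\Sigma-\sum_j\frac{\tau_j^2}{\eta_j}\,uu^\top\Big).
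\end{gathered}\tag{12}
$$
With $\hat\Gamma(z)=\pi-\bar b-\frac\gamma2\sum_nz_n\omega_n^2$, we set
$$
C^0(z,s)=\hat\Gamma(z)+\frac{\rho s}{2\hat s^2}\sum_n(1-z_n)d_n\hat x_n^2.\tag{13}
$$

The errors of $C$ and $C^0$ can be computed exactly.

**Lemma 5.** *Let $z\in\mathcal Z$, $x\in\mathcal X(z)$ and $s>0$. Put $m=\mu^\top x$, $q=q(x,s)$, $v=x/s-\hat x/\hat s$ and*
$$
G=\big[h(m,q)-(\rho q-\bar am-\bar b)\big]+\frac{\rho s}2\,v^\top Rv .
$$
*Then*
$$
\Phi(x,s)-C(z,s)=G+\sum_{n\in z}\Big\{\frac{(x_n-w_n)^2}{2\gamma}+\frac{\rho sd_n}2\Big(\frac{x_n}s-\frac{w_n}{\hat s}\Big)^2+x_n[-p_n]_+\Big\}.\tag{14}
$$
*If the point is balanced and $\gamma<\infty$, then also*
$$
\Phi(x,s)-C^0(z,s)=G+\sum_{n\in z}\Big\{\frac{(x_n-\gamma\omega_n)^2}{2\gamma}+\frac{\rho sd_n}2\,v_n^2+x_n[-p^0_n]_+\Big\}.\tag{15}
$$
*Both terms of $G$ and all terms in the sums are nonnegative.*

*Proof.* Given in Appendix B.

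These identities lead to the main result.

**Theorem 6.**

*(i) For every KKT point at $(\hat z,\hat s)$ and every $\gamma\in(0,\infty]$, the function $C$ is a cut with $C(\hat z,\hat s)=f(\hat z,\hat s)$. If the point is balanced, then $C$ is exact at $\hat z$.*

*(ii) If the point is balanced and $\gamma<\infty$, then (12), together with $(\eta,\pi)$, is an optimal solution of (4) for $z=\hat z$, with value $f(\hat z)$. Moreover, $C^0$ is a cut that is exact at $\hat z$.*

*(iii) Let $\gamma<\infty$, and let $\Gamma$ be the dual cut of any optimal solution of (4) for $z=\hat z$. Then some balanced KKT point at $\hat z$ satisfies*
$$
C^0(z,s)\ \ge\ \Gamma(z)+\frac{\rho s}{2\hat s^2}\sum_n(1-z_n)d_n\hat x_n^2\qquad(z\in\mathcal Z,\ s\in\mathcal I).
$$

*Given a KKT point, the coefficients of $C$ and $C^0$ can be computed in $O(Nk+L)$ operations.*

*Proof.* Given in Appendix C.

Part (ii) obtains the conclusion of the earlier completion theorem from a smaller problem and under weaker assumptions. Part (iii) shows that no optimal completion of (4) can do better. When $d>0$ and $\rho>0$, the gain is strict at every support that drops a held asset.

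**Remark 2.** For a balanced point and $\gamma<\infty$, we have $\omega_n=e_nw_n$ for $n\notin\hat z$. Subtracting (13) from (11) gives
$$
C(z,s)-C^0(z,s)=\sum_{n\notin\hat z}z_n\,\frac{\rho d_nw_n^2}{2\hat s}\Big(2+\frac{\gamma\rho d_n}{\hat s}-\frac s{\hat s}\Big).
$$
Thus $C\ge C^0$ whenever $s\le2\hat s$. At $s=\hat s$, the function $C$ has the form of a perspective cut for a mean–variance problem, as in Wei and Küçükyavuz (2023). The terms $sz_n$ make one linear inequality valid for all volatilities.

## 5. Number of cutting planes

We compare the two kinds of cuts by the number needed to certify $\varepsilon$-optimality. A family of cuts is an *$\varepsilon$-certificate* if its pointwise maximum is at least $f^\star-\varepsilon$ on $\mathcal Z\times\mathcal I$.

### 5.1. A bound independent of the number of assets

**Assumption 7.** There are $K\ge\max\{k,2\}$, $\delta\in[0,1]$ and an integer $r\ge0$ with the following properties.

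(a) $\Sigma=VV^\top+D+E$, where $V\in\mathbb R^{N\times r}$ and every principal submatrix of $E$ of order at most $2k$ has its eigenvalues in $[0,\delta]$.

(b) The numbers $s_{\min},s_{\max},\kappa_1,\kappa_2,a_1,\dots,a_L$ lie in $[1/K,K]$. Moreover, $1/\gamma\le K$, and $|\mu_n|\le K$ and $1/\gamma+d_n\ge1/K$ for all $n$.

Condition (a) holds with $\delta=0$ for an $r$-factor model. It also holds with $\delta=0$ and $r=M-1$ for a sample covariance of $M$ observations shrunk toward a multiple of the identity (Ledoit and Wolf, 2004). Algorithm 1 uses $D$ but does not need to know $V$ or $E$.

**Theorem 8.** *There is an absolute constant $c$ such that, under Assumption 7 and for every $\varepsilon\in(0,1]$ with $\varepsilon\ge K^c\delta$, Algorithm 1 stops within*
$$
\big(K^c/\varepsilon\big)^{(r+2)/2}
$$
*iterations. The bound depends on neither $N$ nor $L$, and it covers $\gamma=\infty$.*

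*Proof.* Given in Appendix D.

The proof is a packing argument of the kind used by Lan (2022). It borrows the parametrization of a subdifferential from Minty (1962) and the grouping of iterates by suboptimality from Munos (2011). The step specific to our setting is to show, from (14), that a cut is accurate at supports with similar aggregate characteristics even if they have no asset in common.

### 5.2. Lower bounds

Dual cuts lack this property. Call $(\mu_n,V_n,d_n)$ the *type* of asset $n$, where $V_n$ is the $n$th row of $V$. The *perspective relaxation* minimizes $\sum_nx_n^2/(2\gamma z_n)+H(x)$ over $z\in\operatorname{conv}\mathcal Z$ and $x$ in the unit simplex.

**Theorem 9.** *Fix $k$, $\gamma<\infty$, $\kappa_1>0$, $\kappa_2$ and a utility function with positive slopes. Draw the types independently from a distribution $P$ with compact support in $\mathbb R\times\mathbb R^r\times(0,\infty)$, and let $\Sigma=VV^\top+D$. There is $\varepsilon_0>0$, and for each $\varepsilon\in(0,\varepsilon_0)$ there is $c_\varepsilon>0$, such that almost surely, for all large $N$:*

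*(i) every $\varepsilon$-certificate consisting of dual cuts has at least $c_\varepsilon N^k$ members;*

*(ii) the perspective relaxation has value less than $f^\star-\varepsilon$.*

*If $P$ is a point mass, then for every $N>k$ such a certificate has at least $\binom Nk$ members, and $\varepsilon_0$ can be taken proportional to $1/k^2$.*

*Proof.* Given in Appendix E. It uses a midpoint argument in the style of Dey et al. (2023).

On these instances, the algorithm of Kobayashi et al. (2023) therefore takes $\Theta(N^k)$ iterations, even if it starts from the perspective bound. The same instances satisfy Assumption 7 with $\delta=0$ and with $K$ independent of $N$, so Algorithm 1 takes a bounded number of iterations.

The separation is also exponential in $k$. For a point mass, $N=2k$ and $\varepsilon=\varepsilon_0/2$, at least $2^k$ dual cuts are needed, whereas the bound of Theorem 8 is polynomial in $k$.

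Finally, the dependence on $r$ in Theorem 8 cannot be avoided with our cuts.

**Theorem 10.** *Fix $k\ge2$, $r\ge0$ and $\gamma<\infty$. There are $K$ and $c'>0$ such that, for every $\varepsilon\in(0,1]$, some instance satisfying Assumption 7 with $\delta=0$ has the following property. Every $\varepsilon$-certificate consisting of cuts (11) and (13) has at least $c'\varepsilon^{-(r+1)/2}$ members.*

*Proof.* Given in Appendix F.

## 6. Conclusion

The completion theorem of Kobayashi et al. (2023) makes the size of each lower-level problem independent of the number of assets. Completing the portfolio gives stronger cuts from a smaller problem. For factor models and a fixed tolerance, it also makes the number of lower-level problems independent of the number of assets, which no choice of dual cuts can do.

The results have limits. Theorem 8 counts iterations and not running time, since Problem (7) still has $N$ binary variables. For $\varepsilon=0$, or without factor structure, we prove dominance and finite convergence but no bound independent of $N$. The exact exponent lies between $(r+1)/2$ and $(r+2)/2$ and remains open. We have not tested the algorithm numerically.

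## Appendix A. Proofs of Lemmas 2 and 3

**Lemma 2.** Write $m=\mu^\top x$ and $\sigma=\sigma(x)$. Given $F\in\mathcal D$, let $\Omega_\ell$ be the event that $\ell$ is the smallest index attaining the maximum in the loss. Put
$$
\eta_\ell=F(\Omega_\ell),\qquad\tau_\ell=\mathbb E_F\big[(m-\xi^\top x)\mathbf 1_{\Omega_\ell}\big]/\sigma .
$$
The first moment condition gives $(\sum_\ell\tau_\ell)^2\le\kappa_1$. The Cauchy–Schwarz inequality on each $\Omega_\ell$ and the second moment condition give $\sum_\ell\tau_\ell^2/\eta_\ell\le\kappa_2$. The expected loss equals $\rho\sigma-\bar am-\bar b$, so $H(x)\le h(m,\sigma)$.

Conversely, take $(\eta,\tau)\in\mathcal T$ and $u=\Sigma x/\sigma$. The Cauchy–Schwarz inequality gives $uu^\top\preceq\Sigma$. Hence the distribution with mass $\eta_\ell$ at $\mu-(\tau_\ell/\eta_\ell)u$ belongs to $\mathcal D$. Bounding the loss at the $\ell$th atom below by the $\ell$th piece shows that its expectation is at least $\rho\sigma-\bar am-\bar b$. ∎

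**Lemma 3.** The semidefinite constraints give $\eta\ge0$ and $\lambda\lambda^\top\preceq\kappa_1\Sigma$. They also give $B_\ell\succeq\beta_\ell\beta_\ell^\top/\eta_\ell$ if $\eta_\ell>0$, and $B_\ell\succeq O$, $\beta_\ell=0$ if $\eta_\ell=0$. The equality constraints then yield $\sum_\ell\phi_\ell=\lambda$ and
$$
\sum_\ell\frac{\phi_\ell\phi_\ell^\top}{\eta_\ell}\preceq\sum_\ell B_\ell-\mu\Big(\sum_\ell\beta_\ell\Big)^{\!\top}-\Big(\sum_\ell\beta_\ell\Big)\mu^\top+\mu\mu^\top=\kappa_2\Sigma .
$$
Evaluating these quadratic forms at $x$ shows that $(\eta,\tau(x))\in\mathcal T$. At $(m,q)=(\mu^\top x,\sigma(x))$, this pair has objective value $A(x)$ in (2). Part (a) now follows from Lemma 2.

The identity in (b) follows by expanding the squares and using $\mathbf 1^\top x=1$. Its last term is nonnegative because $x\ge0$ and $\sum_\ell a_\ell\beta_\ell=\bar a\mu-g$. ∎

## Appendix B. Proof of Lemma 5

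Since $e_nw_n-[-p_n]_+=p_n$, the $n$th summand in (14) equals
$$
\frac{x_n^2}{2\gamma}+\frac{\rho d_nx_n^2}{2s}-p_nx_n+w_n^2\Big(\frac1{2\gamma}+\frac{\rho d_ns}{2\hat s^2}\Big).
$$
We also have
$$
\begin{aligned}
p^\top x&=\pi+\bar am-\frac\rho{\hat s}\,x^\top R\hat x,\\
\frac{\rho s}2\,v^\top Rv&=\frac\rho{2s}\,x^\top Rx-\frac\rho{\hat s}\,x^\top R\hat x+\frac{\rho s}{2\hat s^2}\,\hat x^\top R\hat x,\\
\rho q&=\frac{\rho s}2+\frac\rho{2s}\big(x^\top Rx+x^\top Dx\big).
\end{aligned}
$$
Substitute these into the right side of (14). The terms $\bar am$, $x^\top Rx$, $x^\top Dx$ and $x^\top R\hat x$ cancel, and what remains is $\Phi(x,s)-C(z,s)$.

Similarly, the $n$th summand in (15) equals
$$
\frac{x_n^2}{2\gamma}-p_n^0x_n+\frac\gamma2\omega_n^2+\frac{\rho sd_n}2v_n^2,
$$
and $x^\top p^0=\pi+\bar am-\rho u^\top x$. Because $\sigma(\hat x)=\hat s$,
$$
q-u^\top x=\frac s2\,v^\top\Sigma v=\frac s2\Big(v^\top Rv+\sum_{n\in z}d_nv_n^2+\frac1{\hat s^2}\sum_{n\notin z}d_n\hat x_n^2\Big).
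$$
Substitution gives (15).

The first term of $G$ is nonnegative by (2). The second is nonnegative by Assumption 1(b), since $\rho\ge0$ and $v$ has at most $2k$ nonzero entries. The terms in the sums are nonnegative because $\rho\ge0$, $d\ge0$ and $x\ge0$. ∎

## Appendix C. Proof of Theorem 6

**Part (i).** By Lemma 5, $C(z,s)\le\Phi(x,s)$ for all $x\in\mathcal X(z)$, so $C$ is a cut. At $(x,z,s)=(\hat x,\hat z,\hat s)$, every term on the right of (14) vanishes: $(\eta,\tau)$ is a maximizer, $v=0$, $w_n=\hat x_n$ for $n\in\hat z$, and $\hat x_n>0$ implies $p_n>0$. Hence
$$
C(\hat z,\hat s)=\Phi(\hat x,\hat s)=f(\hat z,\hat s).
$$
The coefficient of $s$ in $C(\hat z,s)$ is $\frac\rho2(1-\sigma(\hat x)^2/\hat s^2)$, which is zero at a balanced point. In that case $f(\hat z,\hat s)=C(\hat z,s)\le f(\hat z,s)$ for all $s\in\mathcal I$. Minimizing over $s$ gives
$$
f(\hat z)=\Phi(\hat x,\hat s)=C(\hat z,s)=\pi-\bar b-\frac{\|\hat x\|^2}{2\gamma}.\tag{16}
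$$

**Part (ii).** We first check that (12) is feasible for (4). We have $\sum_\ell a_\ell\beta_\ell+\pi\mathbf 1=p^0\le\omega$ and $\sum_\ell\beta_\ell=\mu+\lambda$. Expanding the products gives
$$
\sum_\ell B_\ell=\kappa_2\Sigma+\mu\mu^\top+\mu\lambda^\top+\lambda\mu^\top,
$$
which is the required matrix equation. Since $uu^\top\preceq\Sigma$ and $(\eta,\tau)\in\mathcal T$,
$$
\lambda\lambda^\top\preceq\kappa_1\Sigma,\qquad\sum_j\frac{\tau_j^2}{\eta_j}\,uu^\top\preceq\kappa_2\Sigma .
$$
The semidefinite constraints follow by Schur complements. In the degenerate cases they are immediate: $\eta_\ell=0$ gives $\beta_\ell=0$ and $B_\ell=O$, and $\kappa_1=0$ gives $\lambda=0$.

Condition (9) says that $\hat x_n=\gamma\omega_n$ for $n\in\hat z$. By (16), $\hat\Gamma(\hat z)=f(\hat z)$, so the solution is optimal by Lemma 3. The function $C^0$ is a cut by (15), and $C^0(\hat z,s)=\hat\Gamma(\hat z)$ for all $s$.

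**Part (iii).** Take an optimal solution of (4) for $z=\hat z$, and use the notation of Lemma 3 for it. Let $\hat x$ solve the lower-level problem (1) at $\hat z$, and let $\hat s=\sigma(\hat x)$. Part (ii) gives $\Gamma(\hat z)=f(\hat z)$. Both inequalities of Lemma 3 are therefore tight at $\hat x$:
$$
A(\hat x)=H(\hat x),\qquad\hat x_n=\gamma\omega_n\quad\text{and}\quad\hat x_n(\omega_n-\bar a\mu_n+g_n-\pi)=0\quad(n\in\hat z).\tag{17}
$$
The first equation says that $(\eta,\tau(\hat x))$ attains $h(\mu^\top\hat x,\hat s)$. The corresponding coefficient is $\rho=g^\top\hat x/\hat s$.

For every $x\in\mathbb R^N$ near $\hat x$, the pair $(\eta,\tau(x))$ lies in $\mathcal T$ and has the same $\bar a$ and $\bar b$. Maximality of $(\eta,\tau(\hat x))$ gives $g^\top x/\sigma(x)\le\rho$. Thus $\hat x$ is an unconstrained local maximizer of $g^\top x-\rho\sigma(x)$, and so $g=\rho\Sigma\hat x/\hat s$.

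The first constraint of (4) now reads $\omega\ge p^0$. Together with (17), this shows that $(\hat x,\eta,\tau(\hat x),\pi)$ is a balanced KKT point. It also gives $\omega_n^2\ge[p_n^0]_+^2$ for all $n$. Hence $\Gamma\le\hat\Gamma$ on $\mathcal Z$, and the claim follows from (13).

Finally, $\hat x$ has at most $k$ nonzero entries, so $\Sigma\hat x$ and $R\hat x$ cost $O(Nk)$ operations. The remaining work is $O(N+L)$. ∎

## Appendix D. Proof of Theorem 8

We write $X\lesssim Y$ if $X\le K^{c_0}Y$ for some absolute constant $c_0$. Since $K\ge2$, this absorbs numerical factors.

**Basic bounds.** On $\mathcal T$ we have $\sum_\ell|\tau_\ell|\le\sqrt{\kappa_2}$ by the Cauchy–Schwarz inequality. Hence $|\bar a|,|\rho|\lesssim1$, and $h$ is Lipschitz with constant $\lesssim1$. At a KKT point, $\rho\ge\rho_{\min}\ge K^{-3/2}$, so $1/e_n\lesssim1$. Assumption 7(a) gives $d_n\le K^2$ and $\|V_n\|\le K$.

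For a feasible portfolio $x$, we have $\|V^\top x\|\le\sigma(x)\le K$. We also have $|(Ex)_n|\le\delta$ for every $n$, because $n$ and the support of $x$ together involve at most $2k$ indices.

Let $x_t$ be the solution of (6) found at iteration $t$. Denote the quantities of its KKT point by $\bar a_t,\rho_t,\pi_t,p^t,e^t,w^t$, and its cut by $C_t$. Put
$$
m_t=\mu^\top x_t,\qquad q_t=q(x_t,s_t),\qquad\chi_t=f(z_t,s_t)-f^\star .
$$
Then $0\le\chi_t\lesssim1$. Define
$$
\zeta_t=\Big(\frac{V^\top x_t}{s_t},\ m_t-\bar a_t,\ q_t+\rho_t\Big)\in\mathbb R^{r+2},\qquad\zeta_t'=(s_t-q_t,\ \chi_t)\in\mathbb R^2 .
$$
With $\sigma_t=\sigma(x_t)$, Eqs. (3) and (5) give
$$
\chi_t\ge\Phi(x_t,s_t)-\Phi(x_t,\sigma_t)\ge\rho_{\min}(q_t-\sigma_t)=\rho_{\min}\frac{(s_t-\sigma_t)^2}{2s_t}.
$$
Thus $|s_t-\sigma_t|$ and $q_t-\sigma_t$ are both $\lesssim\sqrt{\chi_t}$, and
$$
\|\zeta_t\|\lesssim1,\qquad\|\zeta_t'\|\lesssim\sqrt{\chi_t}.\tag{18}
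$$

**Accuracy of a cut.** Take two iterations $j$ and $t$, and let $\Delta$ be the distance between $(\zeta_t,\zeta_t')$ and $(\zeta_j,\zeta_j')$. We claim that
$$
f(z_t,s_t)-C_j(z_t,s_t)\le\Lambda(\Delta^2+\delta),\tag{19}
$$
where $\Lambda=K^{c_1}$ for an absolute constant $c_1$. To prove this, we bound each term of (14) for the cut $C_j$ at $(x_t,z_t,s_t)$.

Let $\alpha=(m_t-m_j,\ q_t-q_j)$ and $\alpha'=(\bar a_j-\bar a_t,\ \rho_t-\rho_j)$. The first term of $G$ and the same term with $j$ and $t$ exchanged are nonnegative, and their sum is $\alpha^\top\alpha'$. Also $\|\alpha+\alpha'\|\le\Delta$. It follows that the first term of $G$ is at most $\Delta^2$, and that $\|\alpha\|,\|\alpha'\|\le\Delta$. Consequently $|s_t-s_j|\le2\Delta$.

For the second term of $G$, Assumption 7(a) gives
$$
v^\top Rv\le\|V^\top v\|^2+\delta\|v\|^2\lesssim\Delta^2+\delta .
$$

It remains to bound the sum in (14). Multiplying (9) by the weights and adding gives $\pi_t=\|x_t\|^2/\gamma-\bar a_tm_t+\rho_t\sigma_t^2/s_t$, that is,
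$$
\pi_t=2\big(f^\star+\chi_t-h(m_t,q_t)\big)-\bar a_tm_t+\rho_t(2q_t-s_t).
$$
Hence $|\pi_t-\pi_j|\lesssim\Delta$. Since
$$
p_n^t=\pi_t+\bar a_t\mu_n-\rho_tV_n\frac{V^\top x_t}{s_t}-\frac{\rho_t}{s_t}(Ex_t)_n,
$$
we obtain $|p_n^t-p_n^j|\lesssim\Delta+\delta$ for every $n\in[N]$. Likewise $|e_n^t-e_n^j|\lesssim\Delta$.

For $n\in z_t$ we have $x_{t,n}=w_n^t\in[0,1]$. Therefore
$$
|x_{t,n}-w_n^j|=\frac{\big|[p_n^t]_+-[p_n^j]_++x_{t,n}(e_n^j-e_n^t)\big|}{e_n^j}\lesssim\Delta+\delta,
$$
and so $|x_{t,n}/s_t-w_n^j/s_j|\lesssim\Delta+\delta$. The product $x_{t,n}[-p_n^j]_+$ vanishes unless $p_n^j<0<p_n^t$, in which case it is at most $(p_n^t-p_n^j)^2/e_n^t$. Each of the $k\le K$ summands in (14) is thus $\lesssim(\Delta+\delta)^2$. Since $\delta\le1$, this proves (19).

**Counting iterations.** Suppose that $\varepsilon\ge2\Lambda\delta$. Let $j<t$ be iterations at which the algorithm does not stop. Then
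$$
C_j(z_t,s_t)\le\theta_t\le f^\star,\qquad\theta_t<\mathrm{UB}_t-\varepsilon\le f(z_t,s_t)-\varepsilon .
$$
The left side of (19) is therefore at least $\max\{\varepsilon,\chi_t\}$, and so $\Delta^2\ge\max\{\varepsilon,\chi_t\}/(2\Lambda)$.

For $i\ge0$, let class $i$ consist of the non-stopping iterations with $2^i\varepsilon\le\max\{\varepsilon,\chi_t\}<2^{i+1}\varepsilon$. Put $\varrho_i=(2^i\varepsilon/(2\Lambda))^{1/2}$. Any two members of class $i$ have $\Delta\ge\varrho_i$. If the class is nonempty, then $\varrho_i\lesssim1$, and by (18) its members satisfy $\|\zeta_t\|\lesssim1$ and $\|\zeta_t'\|\lesssim\varrho_i$.

A ball of radius $R_0$ in $\mathbb R^n$ can be covered by $(1+6R_0/\varrho_i)^n$ balls of radius $\varrho_i/3$. Cover the ranges of $\zeta_t$ and $\zeta_t'$ in this way. A product of two covering balls has diameter less than $\varrho_i$, so it contains at most one member of the class. Class $i$ therefore has at most $K^{c_2}(K^{c_2}/\varrho_i)^{r+2}$ members, for an absolute constant $c_2$.

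Summing the geometric series over $i$ bounds the number of non-stopping iterations by
$$
2K^{c_2}\big(2\Lambda K^{2c_2}/\varepsilon\big)^{(r+2)/2}.
$$
The theorem follows for a sufficiently large absolute constant $c$. ∎

## Appendix E. Proof of Theorem 9

**Many nearly optimal supports.** Let $\mathcal A$ be the support of $P$. Let $d_{\min}$ be the minimum of $d_n$ and $\sigma_+$ the maximum of $(\|V_n\|^2+d_n)^{1/2}$ over the types in $\mathcal A$.

The objective value of a portfolio on $k$ distinct assets is a continuous function of their types and weights. Let $f_0$ be its minimum over $\mathcal A^k$ and the simplex, attained at types $T_1,\dots,T_k$ and weights $x^\circ$. Almost surely, $f^\star\ge f_0$ for all $N$.

All entries of $x^\circ$ are positive. Otherwise, give an unused position the type of a used one and split the weight equally between the two. The mean is unchanged, the volatility does not increase, and $\|x\|^2$ strictly decreases, which contradicts minimality. Let $x_{\min}>0$ be the smallest entry of $x^\circ$, and set
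$$
\varepsilon_0=\frac{\rho_{\min}\,d_{\min}\,x_{\min}^2}{8\sigma_+}.
$$

Fix $\varepsilon\in(0,\varepsilon_0)$. Call a support *good* if some assignment of the weights $x^\circ$ to its assets has objective value at most $f_0+\varepsilon$. By continuity, there are neighborhoods $U_i$ of $T_i$ such that any $k$ distinct assets with types in $U_1,\dots,U_k$ form a good support. Each $P(U_i)$ is positive. By the strong law of large numbers, almost surely there are at least
$$
\frac1{k!}\prod_{i\in[k]}\big(P(U_i)N/2-k\big)\ge c_\varepsilon N^k
$$
good supports for all large $N$. If $P$ is a point mass, then $x^\circ=\mathbf 1/k$ and every support is good.

**A dual cut certifies at most one good support.** Let $z\ne z'$ be good, with corresponding portfolios $x,x'$ and volatilities $\sigma,\sigma'$. Let $\bar x=(x+x')/2$. Each of the two supports contains an asset outside the other, and $\Sigma\succeq D$. Hence
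$$
\begin{aligned}
\Big(\frac{\sigma+\sigma'}2\Big)^2-\sigma(\bar x)^2
&=\frac{\sigma\sigma'}4\Big(\frac x\sigma-\frac{x'}{\sigma'}\Big)^{\!\top}\Sigma\Big(\frac x\sigma-\frac{x'}{\sigma'}\Big)\\
&\ge\frac{\sigma\sigma'}4\,d_{\min}x_{\min}^2\Big(\frac1{\sigma^2}+\frac1{\sigma'^2}\Big)\ \ge\ \frac{d_{\min}x_{\min}^2}2 .
\end{aligned}
$$
All three volatilities are at most $\sigma_+$, so $(\sigma+\sigma')/2-\sigma(\bar x)\ge d_{\min}x_{\min}^2/(4\sigma_+)$. Lemma 2, Eq. (3) and the convexity of $h$ give
$$
H(\bar x)\le\frac{H(x)+H(x')}2-2\varepsilon_0 .
$$
The function $A$ in Lemma 3 is affine, so every dual cut satisfies
$$
\frac{\Gamma(z)+\Gamma(z')}2\le\frac{\|x\|^2+\|x'\|^2}{4\gamma}+H(\bar x)\le f_0+\varepsilon-2\varepsilon_0<f^\star-\varepsilon.\tag{20}
$$
Thus no dual cut reaches $f^\star-\varepsilon$ at two good supports. This proves (i) and the statement about point masses.

The function $\sum_nx_n^2/z_n$ is convex. The objective of the perspective relaxation at $(\bar x,(z+z')/2)$ is therefore at most the second expression in (20). This proves (ii). ∎

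## Appendix F. Proof of Theorem 10

Take $L=1$, $a_1=1$, $b_1=0$ and $\kappa_1=\kappa_2=1$. Then $h(m,q)=q-m$ for $q\ge0$, and every KKT point has $\bar a=\rho=1$ and $\bar b=0$. Assets $1,\dots,k-1$ are *core* assets with mean $0$, zero loadings and $d_n=1$. All other assets are *satellites*. Every support contains at least one satellite.

**A base instance.** Suppose first that all satellites have mean $-\vartheta$, zero loadings and $d_n=1$. For $\vartheta=0$, the unique optimal portfolio on any support is uniform. By continuity, we can fix $\vartheta>0$ so that the optimal weights on every support are positive.

Let $f_j$ be the value of a support with $j$ satellites. For $j\ge2$, replacing a satellite by an unused core asset strictly lowers the objective. Hence $f_1<f_j$. For $j=1$, the core assets have a common optimal weight $y^\circ$ by symmetry.

**A family of equally good satellites.** For $y$ near $y^\circ$, put $\tilde y=1-(k-1)y$ and
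$$
\psi(y)=f_1+\frac{(k-1)y^2+\tilde y^2}{2\gamma}-\frac y\gamma,\qquad s(y)=\frac y{\psi(y)},\qquad\pi(y)=\frac y\gamma+\psi(y),
$$
$$
W(y)=\frac{s(y)^2-(k-1)y^2}{\tilde y^2},\qquad M(y)=\frac{\tilde y}\gamma+\frac{W(y)\,\tilde y}{s(y)}-\pi(y).
$$
Applying (9) and (16) to the base instance shows that $\psi(y^\circ)>0$, $W(y^\circ)=1$ and $M(y^\circ)=-\vartheta$.

For $(y,\varphi)\in\mathbb R\times\mathbb R^r$ near $(y^\circ,0)$, define a satellite with mean $M(y)$, loadings $\varphi$ and $d_n=W(y)-\|\varphi\|^2$. Consider the support formed by this satellite and the core assets. The portfolio $x=(y,\dots,y,\tilde y)$ has volatility $s(y)$, and it satisfies (9) with equality for $\hat s=s(y)$ and $\pi=\pi(y)$. By (16), it is optimal on this support, with value
$$
\pi(y)-\frac{\|x\|^2}{2\gamma}=f_1 .
$$

Choose a compact neighborhood $U$ of $(y^\circ,0)$ so small that $d_n\ge1/2$ on $U$ and every support with two or more satellites from $U$ has value greater than $f_1$. This is possible by continuity, since $f_j>f_1$ for $j\ge2$. Any nonempty finite set of satellites from $U$ then gives an instance with $f^\star=f_1$. The instance satisfies Assumption 7 with $\delta=0$, $s_{\min}=(2k)^{-1/2}$ and a constant $K$ that does not depend on the set.

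**Counting cuts.** Define
$$
\Psi(y,\varphi)=\Big(\frac{x_1}{s(y)},\ \frac{V^\top x}{s(y)}\Big)=\Big(\psi(y),\ \frac{\tilde y\,\varphi}{s(y)}\Big).
$$
Since $\psi'(y)=-k\tilde y/\gamma\ne0$, the Jacobian of $\Psi$ is nonsingular at $(y^\circ,0)$. Hence $\Psi(U)$ contains a ball in $\mathbb R^{r+1}$ of some radius $R_0>0$.

To a cut (11), attach the point $\hat\Psi=(w_1,V^\top\hat x)/\hat s$. To a cut (13), attach $\hat\Psi=(\hat x_1,V^\top\hat x)/\hat s$. Suppose that the cut is at least $f^\star-\varepsilon$ at the support of satellite $(y,\varphi)$ with $s=s(y)$. There $\Phi(x,s(y))=f^\star$. Keeping in (14) or (15) only the term with $R=VV^\top$ and the term with $d_1=1$, we obtain
$$
\frac{s_{\min}}2\,\|\Psi(y,\varphi)-\hat\Psi\|^2\le\varepsilon .
$$

Let $\varrho=(2\varepsilon/s_{\min})^{1/2}$. Choose satellites whose images under $\Psi$ form a maximal subset of the ball with pairwise distances greater than $2\varrho$. A volume comparison shows that there are at least $(R_0/(2\varrho))^{r+1}$ of them. By the last inequality, no cut reaches $f^\star-\varepsilon$ at the points belonging to two different satellites. Every $\varepsilon$-certificate therefore has at least $c'\varepsilon^{-(r+1)/2}$ members, where $c'=(R_0^2s_{\min}/8)^{(r+1)/2}$. ∎
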